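# Decentralized Learning with One-Way Gossip: Linear Speedup and the Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decentralized stochastic optimization under *one-way gossip*, where the mixing matrices are random and row stochastic but column stochastic only in expectation. Broadcast gossip, pull gossip and lossy links all have this form. Decentralized SGD is known to converge in this setting, with a larger asymptotic variance than under doubly stochastic mixing. We determine which part of this loss can be avoided.

For $N$ agents, $T$ rounds and $\mu$-strongly convex losses, we give algorithms whose excess risk has leading term
$$\frac{\sigma^2}{\mu NT}+\frac{\chi\zeta^2}{\mu\lambda NT}.$$
Here $\sigma^2$ is the gradient noise, $\zeta^2$ the heterogeneity, $\lambda$ the spectral gap, and $\chi$ a measure of how much the column sums fluctuate. Gradient noise thus enjoys a linear speedup on every connected one-way network. The second term cannot be removed. We prove a matching lower bound for all algorithms that communicate through gossip products, even with identifiers, unlimited memory and messages of infinite precision. For constant $\chi$ it holds, up to logarithmic factors, until the agents have had time to broadcast all their inputs. For a class of methods that contains gradient tracking and EXTRA, we find the exact optimal constant for mean estimation on every network.

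## 1 Introduction

In decentralized learning, agents minimize the average of their local losses by alternating gradient steps with averaging among neighbors. Most of the theory assumes doubly stochastic mixing matrices. Under that assumption, the leading term of the error matches centralized mini-batch SGD, and both the network and the heterogeneity of the data affect only lower-order terms (Lian et al., 2017; Koloskova et al., 2020).

Double stochasticity requires coordination. An agent can normalize the weights it gives to others, but it does not control the total weight that others give to it. When messages are broadcast, pulled at random or dropped, the column sums fluctuate and often equal one only in expectation. This suffices for almost sure convergence (Bianchi et al., 2013), but it adds a term to the asymptotic covariance of decentralized SGD (Morral et al., 2017).

That result concerns one algorithm, and one may hope that bias correction or a better encoding of the messages would remove the extra term. To our knowledge, the following question has remained open: *can agents learn as fast when gossip preserves the average only in expectation as when it preserves the average exactly?* We show that they can if their losses have a common minimizer, and that in general they cannot.

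**Main Contribution.** We make three contributions. First, we give finite-time rates with a linear speedup in the gradient noise on every one-way network, for strongly convex and nonconvex losses. Second, we prove an information-theoretic lower bound that matches the strongly convex rate. It applies even with exact gradients, so it rules out linear convergence over a horizon nearly proportional to $N$. Third, for a broad class of bias-corrected methods, we determine the best asymptotic constant for mean estimation on each network. On a ring with lossy links this constant can *grow* linearly with $N$.

**Related Work.** Gossip that preserves the average in expectation has been studied for consensus (Aysal et al., 2009; Frasca and Hendrickx, 2013) and for optimization (Nedić, 2011; Bianchi et al., 2013; Morral et al., 2017). Finite-time rates are known for particular protocols (Yu et al., 2019; de Vos et al., 2023) and for analog aggregation over fading channels (Sery and Cohen, 2020). These works analyze specific algorithms. Recent sharp analyses of gradient tracking and accelerated methods concern gossip that preserves the average exactly (Alghunaim, 2026; Sun and Yuan, 2026).

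Standard lower bounds for decentralized optimization measure the time that information needs to cross the network (Scaman et al., 2017; Lu and De Sa, 2021). They allow linear convergence once that time has passed. Closer to our question, Hendrickx and Tsitsiklis (2015) rule out averaging by deterministic anonymous agents in broadcast networks, and Kuhn and Oshman (2011) prove bounds for aggregation in directed networks with messages of few bits. Our bound restricts neither anonymity nor precision. Liang et al. (2026) achieve exact convergence with row stochastic matrices by tracking the weight that each agent's vector has received. Our result shows that, when only gossip products are observed, exact averaging must in the worst case pay a factor nearly linear in $N$ in message length or in time.

**Notation.** For $X\in\mathbb R^{N\times d}$ with rows $x^i$, we write $\bar x$ for the average row, $X_\perp$ for $X$ with $\bar x$ subtracted from every row, and $D(X)=\|X_\perp\|^2/N$. Norms are Euclidean or Frobenius unless marked otherwise, and $\mathbf 1$ is the all-one vector. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

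**Roadmap.** The model is defined in §2 and the algorithms in §3. Results are stated in §4 and proved in §5. The key lemma for the lower bound is proved in Appendix A, and Appendix B collects standard facts.

## 2 Background

### 2.1 One-Way Networks

There are $N\ge2$ agents. Let $W_1,W_2,\dots$ be identically distributed nonnegative $N\times N$ matrices, each independent of everything that precedes it, with
$$W_t\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top\mathbb E W_t=\mathbf 1^\top .$$
Put $L_t=I-W_t$, $\bar L=\mathbb E L_t$ and
$$\mathcal E(u)=u^\top\bar Lu=\tfrac12\sum_{i,j}\mathbb EW_t(i,j)\,(u_i-u_j)^2 .$$
For a matrix argument, $\mathcal E$ is summed over columns.

**Definition 2.1.** Let $0<\lambda\le1/2$ and $\chi\ge1$. The law of $W_t$ is a *$(\lambda,\chi)$-network* if, for all $u\in\mathbb R^N$,
$$\mathcal E(u)\ge\lambda\|u_\perp\|^2,\qquad \mathbb E(\mathbf 1^\top L_tu)^2\le\chi\,\mathcal E(u).$$

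The second condition is a variant of one used by Frasca and Hendrickx (2013). Since $(L_tu)_i=\sum_jW_t(i,j)(u_i-u_j)$, Jensen's inequality gives
$$\mathbb E\|L_tu\|^2\le2\mathcal E(u).\tag{2.1}$$
Hence every law with irreducible mean is a $(\lambda,2N)$-network for some $\lambda>0$. If the rows of $W_t$ are independent, as in pull gossip or under independent packet losses, then $\chi=2$ suffices. Indeed, $\mathbf 1^\top L_tu$ is then a centered sum of independent terms, and (2.1) bounds its variance.

### 2.2 Learning through Gossip

Agent $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $f=N^{-1}\sum_if_i$.

**Definition 2.2.** In round $t$ of a *gossip algorithm of width $k$*, each agent $i$ makes one stochastic gradient query to $f_i$, chooses a message $y^i\in\mathbb R^k$, and observes $\sum_jW_t(i,j)y^j$. After $T$ rounds it outputs $\hat x^i$. Queries, messages and outputs are arbitrary measurable functions of the agent's index, its past observations and a shared random seed. The law of $W_t$ may be known, but its realization is not observed directly. The *risk* is
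$$\mathcal R_T=\frac1N\sum_i\mathbb Ef(\hat x^i)-\inf f .$$

This covers every method that uses the network only by multiplying with $W_t$. It also describes over-the-air aggregation, where a receiver physically sees only a weighted sum.

## 3 Decentralized SGD with Damped Gossip

We separate the network average from the disagreement and treat the effect of gossip on the average as martingale noise, as in Bianchi et al. (2013) and Zhang et al. (2018). The next lemma follows the argument of Frasca and Hendrickx (2013). It shows that damping reduces the noise incurred per unit of disagreement removed.

**Lemma 3.1.** *Fix $X$ and $\gamma\in(0,1/2]$, and let $Y=(I-\gamma L_t)X$. Then $\mathbb E\bar y=\bar x$ and*
$$\mathbb E\|\bar y-\bar x\|^2\le\frac{\gamma\chi}{N}\big[D(X)-\mathbb ED(Y)\big],\qquad \mathbb ED(Y)\le(1-\gamma\lambda)D(X).$$

*Proof.* We have $\|Y_\perp\|\le\|X_\perp-\gamma L_tX\|$. By (2.1),
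$$\mathbb E\|Y_\perp\|^2\le\|X_\perp\|^2-2\gamma(1-\gamma)\mathcal E(X)\le\|X_\perp\|^2-\gamma\mathcal E(X).$$
The vector $\bar y-\bar x=-\gamma\mathbf 1^\top L_tX/N$ has mean zero and second moment at most $\gamma^2\chi\mathcal E(X)/N^2$. Both inequalities follow. $\square$

### 3.1 Algorithms

The first algorithm is ordinary decentralized SGD with lazy mixing. Some damping is needed. If all agents copy one uniformly chosen agent in each round, the undamped method reduces to SGD with one sample per step.

**Algorithm 1** (damped decentralized SGD). Set $Y_1=0$, $R=1$ and $\gamma=1/(2\chi)$. For $s=1,2,\dots$:

- *Gradient step:* $X_s=Y_s-\eta_sG_s$, where row $i$ of $G_s$ is a stochastic gradient of $f_i$ at $y^i_s$.
- *Gossip step:* $Y_{s+1}=(I-\gamma L_s)X_s$.

To shorten the transient, the second algorithm combines mini-batches with several gossip rounds, as in Lu and De Sa (2021). It damps heavily while the disagreement is large. Let $2^J$ be the least power of two with $2^J\ge32(\chi+\log N)$. The *ramp* applies $I-\gamma L_t$ repeatedly, in $J+1$ stages:

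- stage $j=0,\dots,J-1$ uses $\gamma=2^{j-J}$ for $\lceil2/(\gamma\lambda)\rceil$ rounds;
- stage $J$ uses $\gamma=1/2$ for $\lceil2^{J+1}/\lambda\rceil$ rounds.

Its total length $R$ is at most $12\cdot2^J/\lambda$.

**Algorithm 2** (ramped decentralized SGD). Set $Y_1=0$. For $s=1,2,\dots$:

- *Gradient step:* $X_s=Y_s-\eta_sG_s$, where row $i$ of $G_s$ averages $R$ stochastic gradients of $f_i$ at $y^i_s$.
- *Gossip step:* obtain $Y_{s+1}$ by applying the ramp to $X_s$.

Both algorithms have width $d$, use no identifiers, and need at most $2R$ rounds per iteration.

## 4 Theoretical Results

We use two standard assumptions.

**Assumption 4.1.** Each $f_i$ is $\beta$-smooth. Given the past, stochastic gradients are unbiased, independent across agents, and have variance at most $\sigma^2$.

**Assumption 4.2.** Each $f_i$ is $\mu$-strongly convex, and $N^{-1}\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$ at the minimizer $x^*$ of $f$.

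Throughout, we write
$$\kappa=\frac\beta\mu,\qquad \tau=\frac{\chi+\log N}{\lambda},\qquad \nu^2=\frac{\sigma^2}{N}+\frac{\chi\zeta^2}{\lambda N}.$$

### 4.1 Convergence of Algorithms 1 and 2

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold on a $(\lambda,\chi)$-network, and let $T\ge C\kappa\tau$. With the stepsizes and weighted-average outputs of §5.1, Algorithm 2 satisfies*
$$\mathcal R_T\le\frac{C\nu^2}{\mu T}+C\mu\|x^*\|^2e^{-cT/(\kappa\tau)}.$$
*Algorithm 1 satisfies the same bound with the first term multiplied by $1+\kappa\chi N/(\lambda T)$.*

**Theorem 4.4.** *Let Assumption 4.1 hold on a $(\lambda,\chi)$-network. Suppose that $N^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$, and that $f(0)-\inf f\le\Delta$. For $T\ge C\tau$, $K=\lfloor T/(2R)\rfloor$ and a suitable constant stepsize, Algorithm 2 satisfies*
$$\frac1{KN}\sum_{s\le K}\sum_i\mathbb E\|\nabla f(y_s^i)\|^2\le C\sqrt{\frac{\beta\Delta\nu^2}{T}}+\frac{C\beta\Delta\tau}{T}.$$

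When $\zeta=0$, the leading terms are those of centralized mini-batch SGD, however much the column sums fluctuate.

### 4.2 A Lower Bound for All Gossip Algorithms

Our main result shows that the heterogeneity term in $\nu^2$ is necessary.

**Theorem 4.5.** *Let $d,k\ge1$, $0<\lambda\le1/2$, $\chi\ge1$ and*
$$1\le\lambda T\le\frac{cN}{k\chi\log^2N}.\tag{4.1}$$
*There is a $(\lambda,\chi)$-network with the following property. For every gossip algorithm of width $k$, there is an instance satisfying Assumptions 4.1 and 4.2, with $\beta=\mu$ and $\|x^*\|\le(\sigma+\zeta)/\mu$, on which*
$$\mathcal R_T\ge\frac{c\,\nu^2}{\mu T}.$$

Theorems 4.3 and 4.5 together give the minimax rate.

**Corollary 4.6.** *Let $k\ge d$, $T\ge C\kappa\tau\log(NT)$, and assume (4.1). Over $(\lambda,\chi)$-networks and instances satisfying Assumptions 4.1 and 4.2 with $\|x^*\|\le(\sigma+\zeta)/\mu$, the minimax risk of gossip algorithms of width $k$ is*
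$$\Theta\Big(\frac{\sigma^2}{\mu NT}+\frac{\chi\zeta^2}{\mu\lambda NT}\Big).$$

Some limit on the horizon is unavoidable, because agents with identifiers can eventually announce their inputs in turn.

**Proposition 4.7.** *Let $k\ge2$, and let each agent of a $(\lambda,\chi)$-network hold one real number. With probability at least $1-\epsilon$, a gossip algorithm of width $k$ gives every agent the exact average within $C\lceil N/k\rceil\tau\log(N/\epsilon)$ rounds.*

In the noiseless instances of Theorem 4.5, each loss is described by one number. For constant $\chi$, those instances are therefore solved exactly, with high probability, once $T$ exceeds the range (4.1) by a polylogarithmic factor.

### 4.3 The Exact Constant on Every Network

For the usual optimization methods, the loss persists at all horizons and can be computed on each network. Consider mean estimation: $d=1$ and $f_i(x)=\frac12(x-b_i)^2$. The gradient queries of round $t$ reveal $b+\varepsilon_t$, where the noise entries are i.i.d. with mean zero and variance $\sigma^2$.

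**Definition 4.8.** A *flow method* is one whose output vector has the form
$$\hat x=\sum_{t\le T}\alpha_t(b+\varepsilon_t)-\sum_{t\le T}L_tu_t.\tag{4.2}$$
The $\alpha_t$ are deterministic scalars, and $u_t$ is any square-integrable vector determined before $W_t$ is drawn.

Suppose that all agents start from zero and apply the same deterministic linear combinations to their stored variables, gradients and gossip outputs. Since $W_ty=y-L_ty$, induction shows that every stored vector has the form (4.2). Decentralized SGD, gradient tracking, EXTRA and exact diffusion are therefore flow methods. So are their variants with momentum, repeated gossip or iterate averaging.

The map $\bar L$ is invertible on $\mathbf 1^\perp$. Let $u_b\perp\mathbf 1$ solve $\bar Lu_b=b_\perp$, and define
$$\mathcal V(b)=N^{-2}\,\mathbb E(\mathbf 1^\top L_tu_b)^2 .$$

**Theorem 4.9.** *On any $(\lambda,\chi)$-network, a flow method with $A=\sum_t\alpha_t$ satisfies*
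$$2\mathcal R_T\ge(1-A)^2\bar b^2+A^2\Big[\frac{\sigma^2}{NT}+\frac{\mathcal V(b)}{T+\chi/(\lambda N)}\Big].$$
*In particular, if $\bar b\ne0$, every sequence of flow methods has $\liminf_T2T\mathcal R_T\ge\sigma^2/N+\mathcal V(b)$. Algorithm 1, run with $\gamma=T^{-1/4}$, $\eta_s=1/s$ and output $X_T$, attains this limit.*

For example, take a ring in which each agent gives weight $1/2$ to each neighbor. Each message arrives independently with probability $q$, and the receiver keeps the weight of a lost message. Then $\mathbb E(\mathbf 1^\top L_tu)^2=(1-q)\mathcal E(u)$. For $b_i=\bar b+\sqrt2\zeta\cos(2\pi i/N)$ we obtain
$$\mathcal V(b)=\frac{(1-q)\zeta^2}{qN\,(1-\cos(2\pi/N))}\sim\frac{1-q}{2\pi^2q}\,N\zeta^2 .$$
Thus any fixed loss rate turns the linear speedup into a linear slowdown, for every flow method.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.3

**Step 1.** We first analyze the gossip step. Let $Y$ be the output of the ramp on a fixed $X$. By Lemma 3.1, each stage $j<J$ multiplies the expected disagreement by at most $e^{-2}\le1/4$. The average is a martingale, and stage $j\le J$ adds at most $(\chi/N)2^{j-J}4^{-j}D(X)$ to its variance. Hence
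$$\mathbb E\bar y=\bar x,\qquad\mathbb E\|\bar y-\bar x\|^2\le\frac{2\chi}{N2^J}D(X),\qquad\mathbb ED(Y)\le e^{-2^J}D(X).\tag{5.1}$$
The choice of $J$ gives $e^{-2^J}\le1/(N2^J)$.

Take nonincreasing stepsizes $\eta_s\le\bar\eta:=p/(100\beta)$, with the following parameters.

| | $p$ | $w_s$ | $w'_s$ |
|---|---|---|---|
| Algorithm 1 | $\lambda/(4\chi)$ | $1/N+4\eta_s\beta/p$ | $(1-p)w_s$ |
| Algorithm 2 | $1/2$ | $1$ | $3\chi/(N2^J)$ |

In both cases $w_s$ is nonincreasing, $4\eta_s\beta/p\le w_s\le1$ and $w'_s\le(1-p)w_s$. Conditionally on the past up to $X_s$, we have $\mathbb E\bar y_{s+1}=\bar x_s$ and
$$\mathbb E\big[\|\bar y_{s+1}-\bar x_s\|^2+w_sD(Y_{s+1})\big]\le w'_sD(X_s).\tag{5.2}$$
For Algorithm 1 this follows from Lemma 3.1 and $\gamma\chi/N\le w_s/2$. For Algorithm 2 it follows from (5.1).

**Step 2.** The estimates for the gradient step are standard (Koloskova et al., 2020). Condition on the past up to $Y_s$ and drop the index $s$. Write $D=D(Y)$, $e=f(\bar y)-f(x^*)$ and $g=N^{-1}\sum_i\nabla f_i(y^i)$. Smoothness and strong convexity give
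$$\langle g,\bar y-x^*\rangle\ge e+\tfrac\mu2\|\bar y-x^*\|^2-\tfrac\beta2D,\qquad\|g\|^2\le2\beta^2D+4\beta e.$$
Since $\eta\le1/(4\beta)$,
$$\mathbb E\|\bar x-x^*\|^2\le(1-\eta\mu)\|\bar y-x^*\|^2-\eta e+\tfrac32\eta\beta D+\frac{\eta^2\sigma^2}{NR}.\tag{5.3}$$
We also have $N^{-1}\sum_i\|\nabla f_i(y^i)\|^2\le3(\beta^2D+2\beta e+\zeta^2)$. Young's inequality then yields
$$\mathbb ED(X)\le\Big(1+\frac p2\Big)D+\frac{9\eta^2}{p}(\beta^2D+2\beta e+\zeta^2)+\frac{\eta^2\sigma^2}R.\tag{5.4}$$

**Step 3.** Let $\Phi_s=\mathbb E[\|\bar y_s-x^*\|^2+w_sD(Y_s)]$. By (5.2), $\Phi_{s+1}$ is at most the expectation of the right side of (5.3) plus $w'_s$ times that of (5.4). The coefficient of $e$ in this sum is at most $-\eta+18\eta^2\beta/p\le-\eta/2$. The coefficient of $D$ is at most
$$\tfrac32\eta\beta+(1-0.499p)w\le(1-\eta\mu)w-\tfrac14\eta\beta,$$
because $\eta\beta\le pw/4$ and $\eta\mu\le p/100$.

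Put $r_s=N^{-1}\sum_i\mathbb Ef(y^i_s)-f(x^*)$, so that $r_s\le\mathbb E[e+\beta D/2]$. We obtain
$$\Phi_{s+1}\le(1-\eta_s\mu)\Phi_s-\frac{\eta_s}2r_s+\eta_s^2V_s,\qquad V_s=\frac{\sigma^2}{NR}+w'_s\Big(\frac{\sigma^2}R+\frac{9\zeta^2}p\Big).\tag{5.5}$$
For Algorithm 1, $V_s\le C\nu^2+C\eta_s\beta\chi N\nu^2/\lambda$. For Algorithm 2, $w'_s\le\min\{1/N,\,36\chi/(\lambda NR)\}$, so $V_s\le C\nu^2/R$.

Apply Lemma B.1 with $M=\lfloor T/(4R)\rfloor$. Its requirement $M\ge300\kappa/p$ holds because $R/p\le C\tau$. Each agent outputs the average of its iterates $y^i_{M+1},\dots,y^i_{2M}$ with the weights of that lemma. Convexity of $f$ completes the proof. $\square$

### 5.2 Proof of Theorem 4.4

Use the parameters of §5.1 with a constant $\eta\le\bar\eta$. The disagreement of the vectors $\nabla f_i(y^i)$ is at most $2\beta^2D+2\zeta^2$, so (5.4) holds without the term in $e$. Smoothness and $\mathbb E\bar y_{s+1}=\bar x_s$ give the conditional bounds
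$$\tfrac2\beta\mathbb Ef(\bar x_s)\le\tfrac2\beta f(\bar y_s)-\tfrac\eta\beta\|\nabla f(\bar y_s)\|^2+\eta\beta D+\frac{\eta^2\sigma^2}{NR},$$
$$\tfrac2\beta\mathbb Ef(\bar y_{s+1})\le\tfrac2\beta f(\bar x_s)+\mathbb E\|\bar y_{s+1}-\bar x_s\|^2 .$$
Set $\Psi_s=\mathbb E[\frac2\beta(f(\bar y_s)-\inf f)+D(Y_s)]$. Arguing as in Step 3,
$$\Psi_{s+1}\le\Psi_s-\tfrac\eta\beta\,\mathbb E\big[\|\nabla f(\bar y_s)\|^2+\tfrac12\beta^2D(Y_s)\big]+C\eta^2\nu^2/R .$$
The bracket is at least $\frac1{4N}\sum_i\|\nabla f(y^i_s)\|^2$. Summing over $s$ bounds the quantity in the theorem by $8\Delta/(\eta K)+C\beta\eta\nu^2/R$. It remains to minimize over $\eta\le\bar\eta$. $\square$

### 5.3 Proof of Theorem 4.5

We reduce the theorem to the following lemma, which is proved in Appendix A.

**Lemma 5.1.** *There are universal $c_0,c_1>0$ with the following property. Let $h\ge1$, and let $m,k,n$ be positive integers with $h^2kn\le c_0m$. Let $\omega_1,\dots,\omega_m$ be uniform signs and $\xi_{t,i}\sim N(h,1)$, all independent. For measurable maps $y_{t,i}$ with values in $\mathbb R^k$, define*
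$$Z_t=\sum_{i=1}^m\xi_{t,i}\,y_{t,i}(\omega_i,Z_{<t}),\qquad t=1,\dots,n,$$
*and $S=\sum_i\omega_i$. Then for every index $i_0$ and every estimator $\hat S=\hat S(\omega_{i_0},Z)$,*
$$\mathbb E(\hat S-S)^2\ge\frac{c_1m}{h^2n}.$$

Sending $\omega_i$ in every round gives error $m/(h^2n)$. The lemma says that adaptive vector-valued encodings improve on this by at most a constant factor.

**Step 1.** We construct the network. Set
$$h^2=10\log N,\qquad B=\lceil\chi h^2\rceil,\qquad m=\lfloor N/B\rfloor,\qquad n=\lceil4\lambda T\rceil.$$
For small $c$, (4.1) gives $m\ge N/(2B)$, $n\le5\lambda T$ and $h^2(k+1)n\le4000\,c\,m$. Split the agents into $m$ blocks of size $B$ and a remainder.

A round is *active* with probability $2\lambda$, and otherwise $W_t=I$. In an active round, draw $\xi_{t,a}\sim N(h,1)$ for each block $a$. For $j$ in block $a$, let $z_j$ be $\xi_{t,a}/(2h)$ clipped to $[0,1]$. On the remainder, let $z_j=1/2$. Put
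$$W_t=(1-\bar z)I+\mathbf 1z^\top/N .$$
This matrix is nonnegative and row stochastic. Since $\mathbb Ez_j=1/2$, we have $\bar L=\lambda(I-\mathbf 1\mathbf 1^\top/N)$. In an active round, $\mathbf 1^\top L_tu=-(z-\frac12\mathbf 1)^\top u_\perp$. Cauchy–Schwarz within each block gives
$$\mathbb E(\mathbf 1^\top L_tu)^2\le2\lambda\cdot\frac{B}{4h^2}\|u_\perp\|^2\le\chi\mathcal E(u).$$
So this is a $(\lambda,\chi)$-network.

**Step 2.** We prove the heterogeneity term, assuming $\zeta>0$. Let $f_j(x)=\frac\mu2\|x-b_j\|^2$, with exact gradients. The first coordinate of $b_j$ is $\zeta\omega_a/\mu$ on block $a$ and zero on the remainder. All other coordinates are zero. The assumptions hold, $\|x^*\|\le\zeta/\mu$, and $x_1^*=\zeta BS/(\mu N)$.

Draw the signs uniformly, and condition on the seed and on the set of active rounds. By Markov's inequality, with probability at least $1/2$ there are at most $n$ active rounds. Assume this is so.

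First suppose that the weights are not clipped. In an active round, assign to block $a$ the vector $(\sum_{j\in a}y^j,\,1)\in\mathbb R^{k+1}$, and let $Z_t$ be the $\xi_{t,a}$-weighted sum of these vectors. By induction on $t$, the view of an agent in block $a$ is a function of $(\omega_a,Z_{\le t})$, and the view of a remainder agent is a function of $Z_{\le t}$. Indeed, $Z_t$ and the messages of the remainder determine both $\bar z$ and $\sum_jz_jy^j$.

Rescale the first coordinate of any agent's output into an estimate $\hat S$ of $S$, and clip it to $[-m,m]$. After padding with empty rounds, Lemma 5.1 gives $\mathbb E(\hat S-S)^2\ge c_1m/(h^2n)$. This is at least $16$ when $c$ is small.

Clipping the weights changes the process with probability at most $2mne^{-h^2/2}$. It therefore changes the mean squared error by at most $8m^3nN^{-5}\le8$, so half of the bound survives. Averaged over the signs,
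$$\mathcal R_T\ge c\,\mu\Big(\frac{\zeta B}{\mu N}\Big)^2\frac m{h^2n}\ge\frac{c\,\chi\zeta^2}{\mu\lambda NT}.$$
Some fixed choice of signs satisfies the same bound.

**Step 3.** The noise term is classical. Give every agent the loss $\frac\mu2\|x-b\|^2$, where $b$ has first coordinate $\pm\sigma/(2\mu\sqrt{NT})$ and is otherwise zero. Add $N(0,\sigma^2)$ noise to the first coordinate of each gradient. The two laws of all $NT$ samples have KL divergence $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point method gives $\mathcal R_T\ge c\sigma^2/(\mu NT)$ for one of the two signs.

The larger of the bounds in Steps 2 and 3 is at least half their sum. $\square$

### 5.4 Proof of Proposition 4.7

Reserve two coordinates for agent $i$, who holds $b_i$. It starts them at $(b_i,1)$, all other agents start them at zero, and the ramp is run. The two columns stay proportional, so any agent with a nonzero second coordinate recovers $b_i$ as a ratio.

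The second column starts with average $1/N$ and disagreement at most $1/N$. All its final entries are positive if $\bar y>1/(2N)$ and $\|Y_\perp\|<1/(2N)$. By (5.1) and Markov's inequality, this fails with probability at most $8\chi/2^J+4N^2e^{-2^J}\le1/2$. Repeat $\lceil\log_2(N/\epsilon)\rceil$ times, treating $\lfloor k/2\rfloor$ agents in parallel. $\square$

### 5.5 Proof of Theorem 4.9

Define the seminorm $|u|^2=N^{-2}\mathbb E(\mathbf 1^\top L_tu)^2$ on $\mathbb R^N$.

**Step 1.** We prove the lower bound. Note that $2\mathcal R_T=\mathbb E(\bar{\hat x}-\bar b)^2+\mathbb ED(\hat x)$. The variables $\bar\varepsilon_t$ and $\mathbf 1^\top L_tu_t$ are orthogonal martingale differences, so
$$\mathbb E(\bar{\hat x}-\bar b)^2=(1-A)^2\bar b^2+\frac{\sigma^2}N\sum_t\alpha_t^2+\sum_t\mathbb E|u_t|^2.\tag{5.6}$$
Let $y=\sum_t\mathbb Eu_t$ and $z=Au_b-y$. By convexity, $\sum_t\alpha_t^2\ge A^2/T$ and $\sum_t\mathbb E|u_t|^2\ge|y|^2/T$. Also $\mathbb E\hat x_\perp=\bar Lz$, so $\mathbb ED(\hat x)\ge\|\bar Lz\|^2/N$.

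From $\lambda\|z_\perp\|^2\le\mathcal E(z)\le\|z_\perp\|\|\bar Lz\|$ we get $\mathcal E(z)\le\|\bar Lz\|^2/\lambda$. Hence $\mathbb ED(\hat x)\ge|z|^2/T_0$, where $T_0=\chi/(\lambda N)$. Finally,
$$\frac{|y|^2}T+\frac{|z|^2}{T_0}\ge\frac{(|y|+|z|)^2}{T+T_0}\ge\frac{A^2\mathcal V(b)}{T+T_0}.$$
This proves the inequality. If $\bar b\ne0$, then $A\to1$ along any subsequence on which $T\mathcal R_T$ is bounded, which gives the asymptotic bound.

**Step 2.** We prove attainment. The vectors $U_t=tX_t$ satisfy $U_1=b+\varepsilon_1$ and $U_{t+1}=(I-\gamma L_t)U_t+b+\varepsilon_{t+1}$. So $X_T$ has the form (4.2) with $\alpha_t=1/T$, $u_t=\gamma U_t/T$ for $t<T$, and $u_T=0$.

The vector $v_t=\gamma(U_t)_\perp-u_b$ obeys
$$v_{t+1}=(v_t-\gamma g_t)_\perp,\qquad g_t=L_tv_t+(L_t-\bar L)u_b-\varepsilon_{t+1}.$$
Given the past, $g_t$ has mean $\bar Lv_t$ and second moment at most $C'(1+\|v_t\|^2)$, where $C'$ does not depend on $T$. For large $T$,
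$$\mathbb E\|v_{t+1}\|^2\le(1-\gamma\lambda)\mathbb E\|v_t\|^2+C'\gamma^2 .$$
Thus $\mathbb E\|v_t\|^2$ is bounded, and its average over $t\le T$ is $O(\gamma+1/(\gamma T))=o(1)$. It follows that $T\sum_t\mathbb E|u_t|^2\to\mathcal V(b)$ and that $\mathbb ED(X_T)=O((\gamma T)^{-2})=o(1/T)$. Substituting into (5.6) completes the proof. $\square$

## 6 Conclusions

When gossip preserves the average only in expectation, damping recovers the full linear speedup for gradient noise. Heterogeneity acts as additional noise of variance $\chi\zeta^2/(\lambda N)$. In the worst case, no gossip algorithm can remove this noise within the horizon (4.1). Flow methods pay the corresponding constant $\mathcal V(b)$ on every network, however long they run.

Three questions remain. We do not prove a matching lower bound for nonconvex losses. The horizon (4.1) is shown to be nearly sharp only for constant $\chi$. Finally, Theorem 4.5 does not cover receivers that can read each incoming message separately.

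## A Proof of Lemma 5.1

We may assume $|\hat S|\le m$. The argument is of Hammersley–Chapman–Robbins type. We construct a random variable $\psi$ with
$$\mathbb E[\psi(S-\hat S)]\ge m/8,\qquad\mathbb E\psi^2\le Ch^2nm,\tag{A.1}$$
and the lemma then follows from Cauchy–Schwarz.

Let $H_t$ be the $m\times k$ matrix with rows $y_{t,i}(\omega_i,Z_{<t})$, and let $P_t$ be the orthogonal projection onto its column space. Define
$$e_t=(H_t^\top)^+Z_t-hP_t\mathbf 1,$$
where $+$ denotes the pseudoinverse. We regard all of these as functions of $(\omega,Z)$. In the true process $e_t=P_t(\xi_t-h\mathbf 1)$, so given $(\omega,Z_{<t})$ it has law $N(0,P_t)$. Set $\delta=1/(10h^2)$.

**Step 1.** We compare the true process with one in which some senders are silent. For $\mathcal I\subseteq\{1,\dots,m\}$ with $|\mathcal I|\le2$, let $\mathbb P^{\mathcal I}$ be the law of $(\omega,Z)$ when $\xi_{t,i}$ is replaced by zero for all $t$ and all $i\in\mathcal I$. Under $\mathbb P^{\mathcal I}$, the signs in $\mathcal I$ are uniform and independent of $Z$ and the other signs.

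Fix $(\omega,Z_{<t})$, and let $\Sigma$ be the $\mathcal I\times\mathcal I$ block of $I-P_t$. Given $Z_t$, the vector $\xi_{t,\mathcal I}$ has law $N(h\mathbf 1+e_{t,\mathcal I},\Sigma)$. Suppose that $\Sigma$ is nonsingular. By Bayes' rule (the Savage–Dickey ratio), the density of the silent law of $Z_t$ relative to the true law is the posterior density of $\xi_{t,\mathcal I}$ at zero divided by its prior density at zero:
$$r_t^{\mathcal I}=(\det\Sigma)^{-1/2}\exp\Big\{\tfrac12|\mathcal I|h^2-\tfrac12(h\mathbf 1+e_{t,\mathcal I})^\top\Sigma^{-1}(h\mathbf 1+e_{t,\mathcal I})\Big\}.\tag{A.2}$$
We have $\Sigma^{-1}\succeq I$ and $\det\Sigma\ge1-\sum_{i\in\mathcal I}P_{t,ii}$. Hence, whenever $\sum_{i\in\mathcal I}P_{t,ii}\le1/2$,
$$r_t^{\mathcal I}\le\prod_{i\in\mathcal I}\exp(P_{t,ii}-he_{t,i}).\tag{A.3}$$

**Step 2.** We define $\psi$, using a cutoff that discards senders whose messages stand out. For $s=\pm1$, let
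$$\Lambda_i(s)=\sum_t\min\Big\{\|w\|^2:\ \sum_{j\ne i}w_j\,y_{t,j}(\omega_j,Z_{<t})=y_{t,i}(s,Z_{<t})\Big\},\tag{A.4}$$
with $\min\emptyset=\infty$. Put
$$a_i=\max\Big\{0,\ 1-\frac{\Lambda_i(1)+\Lambda_i(-1)}\delta\Big\}.$$
As a function of $(\omega,Z)$, the cutoff $a_i$ does not depend on $\omega_i$. Call $i$ *live* if $a_i>0$. By Lemma B.2(a), a live index satisfies $\sum_tP_{t,ii}\le\delta$.

Let $\rho_{\mathcal I}=\prod_tr_t^{\mathcal I}$ if all members of $\mathcal I$ are live, and $\rho_{\mathcal I}=0$ otherwise. Iterating (A.2) over the rounds gives
$$\mathbb E[\rho_{\mathcal I}\phi]=\mathbb E^{\mathcal I}[\phi]\tag{A.5}$$
for every bounded $\phi(\omega,Z)$ that vanishes unless all members of $\mathcal I$ are live. Define
$$\psi=\sum_{i\ne i_0}\omega_ia_i\rho_i .$$

We will also need a moment bound. For live $i$, set
$$\bar\rho_i=\exp\Big(\delta-h\sum_te_{t,i}\Big),\qquad U_i=1+\sum_te_{t,i}^2,\qquad Q_i=\bar\rho_iU_i^2,$$
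and set $Q_i=0$ otherwise. By (A.3), $\rho_i\le\bar\rho_i$ and $\rho_{ij}\le\bar\rho_i\bar\rho_j$ for live $i,j$.

Let $e'_{t,i}$ equal $e_{t,i}$ if $\sum_{l\le t}P_{l,ii}\le\delta$, and zero otherwise. These variables are conditionally centered Gaussians whose predictable variances sum to at most $\delta$. The usual exponential supermartingales give
$$\mathbb E\exp\Big(-4h\sum_te'_{t,i}\Big)\le e^{8h^2\delta},\qquad\mathbb E\exp\Big(\sum_t(e'_{t,i})^2\Big)\le e^{2\delta}.$$
Since $e'_{t,i}=e_{t,i}$ for live $i$, Cauchy–Schwarz yields
$$\mathbb EQ_i^2\le C.\tag{A.6}$$

**Step 3.** We prove the first half of (A.1). For $i\ne i_0$, neither $a_i$ nor $S-\omega_i-\hat S$ depends on $\omega_i$. By (A.5),
$$\mathbb E[\omega_ia_i\rho_i(S-\hat S)]=\mathbb E^i[\omega_ia_i(S-\hat S)]=\mathbb E^i[a_i].$$

Let $\mathcal B_i=\{\sum_tP_{t,ii}>\delta/8\}$. Since $\operatorname{tr}P_t\le k$,
$$\frac1m\sum_i\mathbb P(\mathcal B_i)\le\frac{8kn}{\delta m}\le80c_0 .$$
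Let $t_i$ be the first round in which the partial sum of $P_{t,ii}$ exceeds $\delta/8$, or $n+1$ if there is none. The event $\{t_i=t\}$ is determined by $(\omega,Z_{<t})$. Therefore
$$\mathbb P^i(\mathcal B_i)=\mathbb E\Big[1_{\mathcal B_i}\prod_{t<t_i}r^i_t\Big]\le\sqrt{2\,\mathbb P(\mathcal B_i)},$$
because by (A.3) the product has second moment at most $e^{2\delta+2h^2\delta}\le2$. With $c_0=1/2560$, we get $m^{-1}\sum_i\mathbb P^i(\mathcal B_i)\le1/4$.

Outside $\mathcal B_i$, Lemma B.2(a) gives $\Lambda_i(\omega_i)\le\delta/4$. Under $\mathbb P^i$, the sign $\omega_i$ is independent of the pair $(\Lambda_i(1),\Lambda_i(-1))$. Hence $\mathbb P^i(\max_s\Lambda_i(s)>\delta/4)\le2\mathbb P^i(\mathcal B_i)$, and so $\mathbb E^i[a_i]\ge\frac12-\mathbb P^i(\mathcal B_i)$. Summing over $i\ne i_0$ gives $\mathbb E[\psi(S-\hat S)]\ge m/4-1\ge m/8$.

**Step 4.** We turn to the second moment. With sums over live indices other than $i_0$,
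$$\psi^2=\sum_ia_i^2\rho_i^2+\underbrace{\sum_{i\ne j}\omega_i\omega_ja_ia_j\rho_{ij}}_{\Gamma_1}+\underbrace{\sum_{i\ne j}\omega_i\omega_ja_ia_j(\rho_i\rho_j-\rho_{ij})}_{\Gamma_2}.$$
The first sum has expectation at most $Cm$ by (A.6). In this step we bound $\mathbb E\Gamma_1$.

Define $a_i^{(j)}$ like $a_i$, with the additional constraint $w_j=0$ in (A.4). It depends on neither $\omega_i$ nor $\omega_j$. The difference $\Delta_{ij}=a_i-a_i^{(j)}$ lies in $[0,a_i]$ and does not depend on $\omega_i$. In the expansion of $(a_i^{(j)}+\Delta_{ij})(a_j^{(i)}+\Delta_{ji})$, only $\Delta_{ij}\Delta_{ji}$ can depend on both signs. Using (A.5) twice,
$$\mathbb E[\omega_i\omega_ja_ia_j\rho_{ij}]=\mathbb E^{ij}[\omega_i\omega_j\Delta_{ij}\Delta_{ji}]\le\mathbb E[\rho_{ij}\Delta_{ij}\Delta_{ji}]\le\mathbb E[Q_i\Delta_{ij}\,Q_j\Delta_{ji}].$$

Suppose that $i$ and $j$ are live. By Lemma B.2(b), the additional constraint raises each minimum in (A.4) by at most $2w_j^2$, where $w$ is the original minimizer. Summing over live $j\ne i$ gives
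$$\sum_j\Delta_{ij}^2\le\sum_j\Delta_{ij}\le\frac{2(\Lambda_i(1)+\Lambda_i(-1))}\delta\le2 .$$
The inequality $2ab\le a^2+b^2$ now shows that $\mathbb E\Gamma_1\le2\sum_i\mathbb EQ_i^2\le Cm$.

**Step 5.** We bound $\Gamma_2$ pointwise. Fix live $i\ne j$ and a round $t$. Write
$$u_i=\frac{h+e_{t,i}}{\sqrt{1-P_{t,ii}}},\qquad q=\frac{P_{t,ij}}{\sqrt{(1-P_{t,ii})(1-P_{t,jj})}},$$
so that $|q|\le1/9$ and $u_i^2\le3h^2U_i$. Formula (A.2) gives
$$\log\frac{r_t^ir_t^j}{r_t^{ij}}=\tfrac12\log(1-q^2)+\frac{2qu_iu_j+q^2(u_i^2+u_j^2)}{2(1-q^2)}=qu_iu_j+O\big(h^2U_iU_jP_{t,ij}^2\big).$$

On the live indices, define
$$d_{t,i}=\frac{h+e_{t,i}}{(1-P_{t,ii})\sqrt{U_i}},\qquad G_{ij}=\sum_td_{t,i}P_{t,ij}d_{t,j},\qquad F_{ij}=h^2\sum_tP_{t,ij}^2 .$$
Since $|d_{t,i}|\le2h$, the matrix $G$ is positive semidefinite with $\|G\|_{\rm op}\le4h^2n$ and $G_{ii}\le4h^2\delta\le1$. Together with $P_t^2=P_t$, this gives
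$$\sum_jG_{ij}^2\le\|G\|_{\rm op}G_{ii}\le4h^2n,\qquad\sum_jF_{ij}\le h^2\delta\le1.\tag{A.7}$$

Summing the logarithms over $t$, we have $\rho_{ij}=\rho_i\rho_je^{-\Theta}$, where $\Theta=\sqrt{U_iU_j}\,G_{ij}+O(U_iU_jF_{ij})$. By Taylor's theorem,
$$|\rho_i\rho_j-\rho_{ij}-\rho_i\rho_j\Theta|\le\tfrac12\Theta^2\max\{\rho_i\rho_j,\rho_{ij}\}\le\tfrac12\Theta^2\bar\rho_i\bar\rho_j .$$
Since $F_{ij}\le1$, it follows that
$$\Big|\rho_i\rho_j-\rho_{ij}-\rho_i\rho_j\sqrt{U_iU_j}\,G_{ij}\Big|\le CQ_iQ_j(G_{ij}^2+F_{ij}).$$

Put $z_i=\omega_ia_i\rho_i\sqrt{U_i}$ for $i\ne i_0$ and $z_{i_0}=0$, so that $|z_i|\le Q_i$. The diagonal of $G$ is nonnegative. Using $2Q_iQ_j\le Q_i^2+Q_j^2$ and (A.7),
$$\Gamma_2\le z^\top Gz+C\sum_{i,j}Q_iQ_j(G_{ij}^2+F_{ij})\le Ch^2n\sum_iQ_i^2 .$$
Taking expectations and applying (A.6) proves the second half of (A.1). $\square$

## B Technical Background

### B.1 A Stepsize Lemma

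The following two-phase schedule is adapted from Stich (2019).

**Lemma B.1.** *Let $t_0=3/(\mu\bar\eta)\ge3$, and let $M\ge t_0$ be an integer. Set $\eta_s=\bar\eta$ for $s\le M$ and $\eta_{M+j}=3/(\mu(t_0+j))$ for $1\le j\le M$. Suppose that nonnegative sequences satisfy*
$$\Phi_{s+1}\le(1-\mu\eta_s)\Phi_s-\tfrac12\eta_sr_s+\eta_s^2V+\eta_s^3V'$$
*with $V,V'\ge0$. Then, with weights $\alpha_j=(t_0+j-1)(t_0+j-2)$,*
$$\frac{\sum_{j\le M}\alpha_jr_{M+j}}{\sum_{j\le M}\alpha_j}\le C\Big[\mu\Phi_1e^{-3M/t_0}+\frac V{\mu M}+\frac{V'}{\mu^2M^2}\Big].$$

*Proof.* The first phase gives $\Phi_{M+1}\le e^{-3M/t_0}\Phi_1+(\bar\eta V+\bar\eta^2V')/\mu$. In the second phase, multiply the recursion by $\alpha_j/\eta_{M+j}$ and sum. The terms in $\Phi$ telescope, leaving
$$\tfrac12\sum_j\alpha_jr_{M+j}\le\tfrac\mu3t_0^3\Phi_{M+1}+6M^2V/\mu+9MV'/\mu^2 .$$
Divide by $\sum_j\alpha_j\ge M^3/3$ and use $t_0\le M$. $\square$

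### B.2 Leverage Scores

**Lemma B.2.** *Let $H$ have rows $y_1,\dots,y_m$, and let $P$ be the orthogonal projection onto its column space.*

*(a) The minimum of $\|w\|^2$ subject to $\sum_{j\ne i}w_jy_j=y_i$ equals $P_{ii}/(1-P_{ii})\in[0,\infty]$.*

*(b) Suppose that $i\ne j$ and $P_{ii},P_{jj}\le1/10$. Let $w$ be the minimum-norm solution of $\sum_{l\ne i}w_ly_l=y$. Then there is a solution $w'$ with $w'_j=0$ and $\|w'\|^2\le\|w\|^2+2w_j^2$.*

*Proof.* (a) Call the minimum $\ell$. If the coefficient of $y_i$ is also free, the minimum squared norm is $P_{ii}$. Optimizing that coefficient gives $P_{ii}=\min_a[a^2+(1-a)^2\ell]=\ell/(1+\ell)$, with $P_{ii}=1$ when $\ell=\infty$.

(b) Let $P'$ be the projection for $H$ with row $i$ deleted. The Sherman–Morrison formula gives $P'_{jj}=P_{jj}+P_{ij}^2/(1-P_{ii})\le1/2$. Let $v$ be column $j$ of $I-P'$. Then $\sum_{l\ne i}v_ly_l=0$, $v\perp w$ and $\|v\|^2=v_j=1-P'_{jj}$. Take $w'=w-w_jv/v_j$. $\square$
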